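# From Reduction Axioms to Action Models for Epistemic Social Network Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Action models have reduction axioms. This paper proves converses, for S5 term-modal models with finitely many agents and for updates that satisfy two necessary conditions: perfect recall and a weak form of no miracles. For a fixed set of named agents, that is, in propositional epistemic logic, every such update with a finite reduction system is encoded by a finite action model. Suppose instead that one system must serve networks of all sizes, and that the outcome records which event occurred, as is automatic when there is only one. Then such an update has a reduction system exactly when it amounts to giving each agent a definable message that names boundedly many agents. Without the record this fails, by a Bell-type example. We apply the results to learning in networks, and to the comparison of dynamic term-modal logic with star-free general dynamic dynamic logic.

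## 1 Introduction

Logics for social networks describe how opinions spread and what agents learn along the way [2, 9, 18]. Their completeness proofs commonly rest on *reduction axioms*, which eliminate the dynamic modalities. Occhipinti Liberman and Rendsvig [17] propose a common method: encode the dynamics by action models of *dynamic term-modal logic* (DTML), whose reduction axioms are known [16]. They do so for the logic KDL of [9], one agent set at a time, and leave three questions open. Is there a general reason why propositional updates with reduction axioms should be encodable? Which updates have *principled* encodings, valid for networks of every size? And how does DTML compare with *general dynamic dynamic logic* (GDDL, [12, 18])?

Behind the first two lies a question about dynamic epistemic logic as a whole: must whatever has reduction axioms be an action model? We study it for S5 models with finitely many agents, in a language with infinitely many predicates. Call an update *regular* if it has a finite reduction system and satisfies perfect recall and a weak form of no miracles. Every action model is regular. Assuming nothing about how the updated model is constructed, we show the following.

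1. For a fixed set of named agents, the regular updates are exactly those encoded by finite action models (Theorem 1).
2. In a finite model with $n$ agents, a regular update tells each agent only $O(\log n)$ bits (Theorem 2).
3. Across all sizes, an update whose outcome records the event is regular exactly when it is encoded by a *signal model*, in which agents receive messages naming boundedly many agents (Theorem 3).
4. The condition on recording cannot be dropped (Theorem 4).

Sec. 2 discusses earlier work and introduces updates and signal models. Sec. 3 proves the four theorems. Sec. 4 applies them to learning, threshold diffusion and GDDL. Sec. 5 concludes.

## 2 Models and Updates for Epistemic Social Networks

Three lines of work come close to these results. The first characterizes the product update of [3] by *perfect recall* and *no miracles* [8, 19]. There, no miracles says that events confused in one place are confused in other places too, which already provides the relations of an action model. Our version concerns a single event in bisimilar worlds. Relatedly, [6] shows that particular reduction axioms determine particular updates. Here the axioms are arbitrary.

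The second is van Benthem's *safety theorem* [5], recently transferred to finite structures [7]. It rests on a normal form for completely additive propositional modal formulas, and we borrow from it the idea of combining additivity with duplication of worlds. It does not give our theorems. A reduction axiom need only be additive on the sets that formulas define in the updated model, and first-order formulas of bounded depth have unboundedly many instances.

The third proves reduction axioms for richer updates. Examples are arrow updates [15], first-order program updates [14], and updates in which agents learn values or referents [4, 10, 11]. Signal models combine ingredients from these. Our contribution is the converse direction.

### 2.1 Term-Modal Logic and Classes of Networks

We use the language of [17], with infinitely many unary predicates $P$, constants $\underline c$, and the neighbor relation $N$:

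$$\varphi ::= P(x)\mid N(x,y)\mid x\doteq y\mid x\doteq\underline c\mid\neg\varphi\mid\varphi\wedge\varphi\mid\exists x\varphi\mid\hat K_x\varphi .$$

We put $K_x=\neg\hat K_x\neg$. Constants in other positions are abbreviations: $\hat K_{\underline c}\varphi$ is $\exists x(x\doteq\underline c\wedge\hat K_x\varphi)$ with $x$ fresh. The *depth* of a formula is its nesting depth of modalities.

**Definition 1.** A **model** $M=(A,W,\sim,I)$ has a finite non-empty set $A$ of agents and a non-empty set $W$ of worlds. Each $a\in A$ has an equivalence relation $\sim_a$ on $W$, whose classes are the **$a$-cells**. At each world, $I$ interprets the predicates and constants over $A$. We let $M,w\vDash_g\hat K_x\varphi$ iff $M,v\vDash_g\varphi$ for some $v\sim_{g(x)}w$. The model is **finite** if $W$ is.

Fix a sentence $\Gamma$, and let $\mathcal K$ be the class of models in which $\Gamma$ holds at every world. Two cases matter most.

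- $\mathsf{Net}$ is the class in which $N$ is irreflexive and symmetric and agents know their neighbors: $\forall x\forall y(N(x,y)\to K_xN(x,y))$. It contains networks of all sizes.
- $\mathcal K$ is **$n$-named** if the constants are $\underline a_1,\dots,\underline a_n$, and $\Gamma$ includes the statements that they list the agents without repetition and that everybody knows whom they denote. The language then amounts to propositional epistemic logic with atoms $P(\underline a_i)$ and $N(\underline a_i,\underline a_j)$.

### 2.2 Updates and Reduction Axioms

The reduction axiom for one event usually mentions other events. We therefore treat finitely many operations together.

**Definition 2.** An **update** on $\mathcal K$ is a finite family $U=(U_e)_{e\in E}$ of partial operations. Each sends pointed models from $\mathcal K$ to pointed models with the same agents. We let $M,w\vDash_g\langle e\rangle\varphi$ iff $U_e(M,w)$ is defined and satisfies $\varphi$ under $g$.

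Let $V$ be a finite vocabulary containing $N$, $\doteq$ and the symbols of $\Gamma$. Symbols outside $V$ are **spare**. A **context** is a $V$-formula that may also contain nullary **placeholders** $X_f$, for $f\in E$.

**Definition 3.** A **reduction system** for $U$ over $V$ gives, for each $e\in E$, a $V$-sentence $\mathsf{pre}_e$, postconditions $\mathsf{post}_e$, and a context $\chi_e(x)$. For $\alpha=N(x,y)$ and for $\alpha=P(x)$ with $P\in V$, $\mathsf{post}_e(\alpha)$ is a $V$-formula in the variables of $\alpha$. For equalities and spare atoms, $\mathsf{post}_e(\alpha)=\alpha$. The following must be valid on $\mathcal K$, for all atoms $\alpha$ and static formulas $\varphi$:

$$\langle e\rangle\top\leftrightarrow\mathsf{pre}_e,\qquad\langle e\rangle\alpha\leftrightarrow\mathsf{pre}_e\wedge\mathsf{post}_e(\alpha),$$
$$\langle e\rangle\hat K_x\varphi\leftrightarrow\chi_e(x)[X_f:=\langle f\rangle\varphi]_{f\in E}.$$

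Substitution renames bound variables to avoid capture. A subformula $\hat K_y\psi$ of some $\chi_e$ is **active** if it contains a placeholder. The system has **rank** $r$ if each active $\hat K_y\psi$ has at most $r$ free variables besides $y$.

The usual axioms for $\neg$, $\wedge$ and $\exists$ hold automatically. Contexts are unrestricted: placeholders may occur negated, repeatedly, and under any quantifiers and modalities.

A **cover** $h:M'\to M$ is a map between the worlds of two models with the same agents that preserves the interpretation of $V$ and sends each $b$-cell onto a $b$-cell, for every agent $b$. Covers preserve $V$-formulas, so $M'\in\mathcal K$ whenever $M\in\mathcal K$. Two worlds are **twins** if some cover identifies them. Thus twins are bisimilar except as regards spare symbols.

**Definition 4.** $U$ is **regular** (of rank $r$) if, for some $V$, it has a reduction system (of rank $r$) and satisfies the following on $\mathcal K$.

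- **(PR)** $\langle e\rangle\hat K_xP(x)\to\hat K_xP(x)$ is valid for every spare $P$.
- **(NM)** If $w\sim_{g(x)}v$ are twins and $M,v\vDash_g\langle e\rangle\varphi$, then $M,w\vDash_g\langle e\rangle\hat K_x\varphi$.

By (PR), agents do not forget facts with which the update is unconcerned. By (NM), such facts alone do not let them tell worlds apart. Neither condition follows from having a reduction system. Giving everybody the relation of one rigidly named agent violates (PR), and giving everybody the identity relation violates (NM).

*Remark 1.* For many operations, the format of Def. 3 is no restriction. Suppose $u$ deletes worlds, cuts links and rewrites $V$-predicates, independently of the actual world and of spare symbols. If every $\langle u\rangle\varphi$ has a static equivalent, then $u$ has a reduction system. To see this, take equivalents of $\langle u\rangle\top$ and of $\langle u\rangle\alpha$ for the $V$-atoms. Choose a spare $P$ occurring in none of them, and let $\chi$ be an equivalent of $\langle u\rangle\hat K_x\exists yP(y)$ with every $P$-atom replaced by $X$. Add the symbols of these formulas to $V$. The axiom for $\varphi$ follows by reinterpreting $P$ to hold of everybody where $\langle u\rangle\varphi$ held, and of nobody elsewhere.

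### 2.3 Action Models and Signal Models

Both kinds of model have finitely many events, with pre- and postconditions as in Def. 3. Their product with $M$ has the worlds $(w,e)$ such that $w\vDash\mathsf{pre}_e$. An atom $\alpha$ holds at $(w,e)$ iff $\mathsf{post}_e(\alpha)$ holds at $w$. In [17], postconditions are attached to ground atoms. On $n$-named classes this comes to the same, and elsewhere free variables are needed to reach unnamed agents.

**Definition 5.** A **DTML action model** has edge-conditions $Q(e,f)(x)$, with $Q(e,e)$ valid. It links $(w,e)$ to $(v,f)$ for $a$ iff $w\sim_av$ and $w\vDash Q(e,f)(a)$. On $\mathcal K$, the links must form equivalence relations.

A **signal model of rank $r$** has formulas $S_{j,e}(x,z_1,\dots,z_r)$, with $j$ in a finite set. The **messages** of $a$ at $(w,e)$ are the pairs $(j,\bar b)$ such that $w\vDash S_{j,e}(a,\bar b)$. On $\mathcal K$, her message sets must be non-empty, and any two over the same $a$-cell must be equal or disjoint. The model links $(w,e)$ to $(v,f)$ for $a$ iff $w\sim_av$ and she has a common message at the two.

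So each agent is told one of finitely many things about at most $r$ agents, and several messages may be synonymous.

**Example 1 (An Outbreak).** Let $P$ mean "infected" and let $\underline c$ name patient zero.

1. Each agent privately learns her own test result. This has rank 0, with signals $P(x)$ and $\neg P(x)$. It is the GDDL operation $K:=\mathsf{cut}_K(P)$ of [18].
2. Everybody learns who patient zero is. This has rank 1, with signal $z\doteq\underline c$.
3. Each agent learns which of her neighbors are infected. This is the KDL *learning update* $\ell$ on $\mathsf{Net}$: a link $w\sim_av$ survives iff $w$ and $v$ agree about $P$ on the neighbors of $a$. It satisfies (PR) and (NM), but we will see that no signal model encodes it.

A model of either kind **encodes an operation** $u$ if it has a set of events $d$, with mutually exclusive preconditions, such that $\langle u\rangle\varphi\leftrightarrow\bigvee_d\langle d\rangle\varphi$ is valid on $\mathcal K$ for all $\varphi$. This is how [17] treats learning. It **encodes an update** if its events can be divided into such sets $E_e$, one for each $U_e$.

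**Proposition 1.** *An update encoded by a DTML action model is regular of rank 0. An update encoded by a signal model of rank $r$ is regular of rank $r$.*

*Proof.* In the two cases, $\langle d\rangle\hat K_x\varphi$ is equivalent to

$$\mathsf{pre}_d\wedge\bigvee_{d'}\big(Q(d,d')(x)\wedge\hat K_x\langle d'\rangle\varphi\big)$$

and to

$$\mathsf{pre}_d\wedge\bigvee_{j,d'}\exists\bar z\big(S_{j,d}(x,\bar z)\wedge\hat K_x(S_{j,d'}(x,\bar z)\wedge\langle d'\rangle\varphi)\big).$$

For $d'\in E_f$, replace $\langle d'\rangle\varphi$ by the equivalent $\mathsf{pre}_{d'}\wedge\langle f\rangle\varphi$. Then take the disjunction over $d\in E_e$, and do likewise for pre- and postconditions. Let $V$ contain all symbols used. (PR) holds because new links lie over old ones. (NM) holds because twins admit the same events and yield the same messages, and $Q(d,d)$ is valid. ∎

## 3 Embedding Regular Updates in Action Models

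In Secs. 3.1–3.3, $U$ is regular, with a fixed vocabulary and reduction system. As the updated models have no prescribed form, we recover their structure from the axioms.

### 3.1 The Algebra of an Update

For $M\in\mathcal K$ and $Y\subseteq W$, put $\widehat Y=\{(w,e):w\in Y,\ w\vDash\mathsf{pre}_e\}$. The **fiber** of $w$ is $\widehat{\{w\}}$. Let $[\![\varphi]\!]_g=\{(w,e):M,w\vDash_g\langle e\rangle\varphi\}$.

A set $Z\subseteq\widehat W$ **labels** $M$ by making $X_f$ true at $v$ iff $(v,f)\in Z$. Define

$$D_aZ=\{(w,e)\in\widehat W:\ \chi_e(a)\text{ holds at }w\text{ under the labeling }Z\}.$$

The reduction axiom says that $[\![\hat K_x\varphi]\!]_g=D_{g(x)}[\![\varphi]\!]_g$.

Let $\mathfrak A(M)$ be the least Boolean algebra of subsets of $\widehat W$ that contains every $\widehat Y$, contains $[\![\alpha]\!]_g$ for every atom $\alpha$ and valuation $g$, and is closed under each $D_a$. As $A$ is finite, it contains every $[\![\varphi]\!]_g$. Neither it nor $D_a$ depends on the spare symbols. Call $Z\in\mathfrak A(M)$ **$a$-closed** if $D_aZ=Z$. Covers act on pairs by $h(w,e)=(h(w),e)$.

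**Lemma 1.** *Let $M\in\mathcal K$ and $a\in A$.*

1. *The $a$-closed sets form a Boolean subalgebra of $\mathfrak A(M)$. For $Z\in\mathfrak A(M)$, $D_aZ$ is the least $a$-closed superset of $Z$.*
2. *If $C$ is an $a$-cell, then $\widehat C$ is $a$-closed, and $D_a(Z\cap\widehat C)=D_aZ\cap\widehat C$ for $Z\in\mathfrak A(M)$.*
3. *If $h:M'\to M$ is a cover, then $h^{-1}$ commutes with $D_a$ and maps $\mathfrak A(M)$ into $\mathfrak A(M')$.*
4. *Suppose further that $C'$ is an $a$-cell of $M'$, that $L\in\mathfrak A(M')$, and that $Z=h[L\cap\widehat{C'}]$ belongs to $\mathfrak A(M)$. Then for $s\in\widehat{C'}$, $s\in D_aL$ iff $h(s)\in D_aZ$.*

*Proof.* Any finitely many members of $\mathfrak A(M)$ have the form $[\![\varphi]\!]_g$ after a reinterpretation of spare predicates. Indeed, let $g$ enumerate the agents, and use one spare predicate for each $\widehat Y$ involved. The reinterpreted model is still in $\mathcal K$.

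(1) Updated models validate S5. By the previous paragraph, the following therefore hold on $\mathfrak A(M)$:

$$D_a\emptyset=\emptyset,\qquad Z\subseteq D_aZ,$$
$$D_a(Z\cup Z')=D_aZ\cup D_aZ',\qquad D_a(Z\cap D_aZ')=D_aZ\cap D_aZ'.$$

These are the laws of a monadic algebra [13]. Taking $Z=\widehat W$ in the last law shows that $D_aZ'$ is closed. Taking $Z=\widehat W\setminus D_aZ'$ shows that its complement is closed. The rest follows from the other laws.

(2) Apply (PR) with $P$ true of $a$ exactly on $C$. Then use the last law.

(3) Covers preserve contexts when labels are pulled back, and generators pull back to generators.

(4) Put $L_0=L\cap\widehat{C'}$ and $L_1=h^{-1}Z\cap\widehat{C'}$. Then $L_0\subseteq L_1$. Every $(w,e)\in L_1$ has the same image as some $(v,e)\in L_0$, and then $w\sim_av$ are twins. Applying (NM) to a formula defining $L_0$ gives $L_1\subseteq D_aL_0$. Hence

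$$D_aL\cap\widehat{C'}=D_aL_0=D_aL_1=h^{-1}(D_aZ)\cap\widehat{C'}.\qquad∎$$

Fibers are finite and belong to $\mathfrak A(M)$. So each pair lies in a least member $m$ of $\mathfrak A(M)$, its **block**. It also lies in a least $a$-closed set $D_am$, its **$a$-piece**. By Lemma 1, the $a$-pieces partition $\widehat C$ for each $a$-cell $C$. If there are finitely many of them, then for $Z\in\mathfrak A(M)$,

$$D_aZ\cap\widehat C\text{ is the union of the }a\text{-pieces in }\widehat C\text{ that meet }Z.\tag{1}$$

Pairs in the same $a$-piece leave $a$ knowing the same formulas, under every valuation.

### 3.2 A Fixed Set of Agents

Let $\mathcal K$ be $n$-named. All formulas considered below reduce to static ones, so we may treat connected components separately and rename their agents. We thus assume that $A=\{1,\dots,n\}$ and that $\underline a_i$ always denotes $i$.

The **$k$-type** of a world is the set of $V$-sentences of depth at most $k$ true at it. There are finitely many $k$-types, each described by a sentence of depth at most $k$. Fix $k$ bounding the depths of $\Gamma$ and of all formulas in the reduction system.

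Let $(v_i)_{i\in J}$ list all worlds of an $a$-cell, with repetitions allowed. The **tree** over this list has as worlds the sequences $(i,b_1,u_1,\dots,b_l,u_l)$, $l\ge0$, such that $b_j\ne b_{j-1}$ and $u_j\sim_{b_j}u_{j-1}$. Here $b_0=a$ and $u_0=v_i$. The **roots**, of length $l=0$, form an $a$-cell. For $b\neq b_l$, a sequence forms a $b$-cell together with its extensions by a pair $(b,u)$. Symbols are interpreted as at $u_l$, so sending a sequence to $u_l$ is a cover.

**Lemma 2.** *Take two trees for the same agent $a$, in which only roots carry labels. Call two roots matched if they carry the same labels and lie over worlds of the same $k$-type. If every root of either tree has a match in the other, then matched roots satisfy the same contexts of depth at most $k$, under every valuation.*

*Proof.* Call sequences of equal length $l\le k$ *parallel* if their roots match, their agents $b_j$ coincide, and $u_j,u_j'$ have the same $(k-j)$-type for all $j\le l$. We show by induction on contexts that parallel sequences agree on those of depth at most $k-l$.

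Only the modal case needs comment, and in it $l<k$. A link from a sequence leads to itself, its parent, a sibling, a child, or from a root to another root. Each such move can be copied in the other tree, preserving parallelism. For a sibling, use the $(k-l+1)$-type of $u_{l-1}$. For a child, use the $(k-l)$-type of $u_l$. For another root, use the hypothesis. The length grows by at most one. ∎

The action model will be obtained by applying $U$ to a single finite model.

**Theorem 1.** *On an $n$-named class, an update is regular iff it is encoded by a DTML action model. The action model can be chosen standard, that is, given by one equivalence relation on events for each agent.*

*Proof.* One direction is Prop. 1. For the other, we may assume that some event is executable somewhere.

Let $\tau(w)$ be the $(k+1)$-type of $w$. Let $F$ be the finite model whose worlds are the $(k+1)$-types realized in $\mathcal K$. It interprets $V$ as the types prescribe, and $t\sim_it'$ iff $t$ and $t'$ contain the same sentences of the form $\hat K_{\underline a_i}\psi$. This is the usual S5 filtration, so each world $t$ has type $t$ in $F$. Consequently $F\in\mathcal K$. Moreover, $\tau$ maps the $i$-cell of $w$ into that of $\tau(w)$, and these two cells realize the same $k$-types. Put $\tau(w,e)=(\tau(w),e)$. This maps fibers bijectively onto fibers.

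Define $\Delta$ as follows. Its events are the pairs $(t,e)$ with $F,t\vDash\mathsf{pre}_e$. The event $(t,e)$ belongs to $E_e$, has a description of $t$ as precondition, and has the postconditions of $e$. Agent $i$ confuses two events iff they lie in the same $i$-piece over $F$. The edge-condition is the disjunction of $x\doteq\underline a_i$ over those $i$. For any $M\in\mathcal K$, we may identify the worlds of $M\otimes\Delta$ with $\widehat W$.

Call $Z\in\mathfrak A(M)$ *tame* if $\tau$ maps its intersection with each fiber to a member of $\mathfrak A(F)$. Let $Z$ be tame, let $(w,e)\in\widehat W$, and let $C$ be the $a$-cell of $w$. The set $\tau[Z\cap\widehat C]$ is a union of members of the finite algebra $\mathfrak A(F)$, so it belongs to $\mathfrak A(F)$. We claim that

$$(w,e)\in D_aZ\iff\tau(w,e)\in D_a\tau[Z\cap\widehat C].\tag{2}$$

Write $Z(v)=\{f:(v,f)\in Z\}$, and build two trees.

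- $T$ covers $M$. For each $v\in C$ it has two roots over $v$: a root $\rho_v$ labeled $Z(v)$, and an unlabeled one.
- $T'$ covers $F$. For each $v\in C$ it has a root $\rho_v'$ over $\tau(v)$, labeled $Z(v)$. It also has an unlabeled root over each world in the $a$-cell of $\tau(w)$.

The labeling of $T$ is the pullback of $Z$ intersected with a set $\widehat Y$, so it lies in $\mathfrak A(T)$. For $T'$, group the roots $\rho'_v$ by the finitely many values of $(\tau(v),Z(v))$. By tameness, each group contributes the pullback of a member of $\mathfrak A(F)$ intersected with a set $\widehat Y$. So this labeling lies in $\mathfrak A(T')$.

By Lemma 1(2,4), the left side of (2) holds iff $\chi_e(a)$ holds at $\rho_w$. Likewise, the right side holds iff $\chi_e(a)$ holds at $\rho_w'$. Every root has a match, and $\rho_w$ matches $\rho_w'$. Lemma 2 now gives (2).

By (2), $\tau$ maps the part of $D_aZ$ in the fiber of $w$ onto the part of $D_a\tau[Z\cap\widehat C]$ in the fiber of $\tau(w)$. So $D_aZ$ is tame. By (2) and by (1) applied to $F$, $(w,e)\in D_aZ$ iff $M\otimes\Delta$ links $(w,e)$ for $a$ to a member of $Z$.

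It follows by induction on $\varphi$ that $[\![\varphi]\!]_g$ is tame and is the extension of $\varphi$ in $M\otimes\Delta$. The modal step was just shown. A $V$-atom gives a tame set because pre- and postconditions have depth at most $k$. A spare atom gives a union of fibers. The steps for $\neg$, $\wedge$ and $\exists$ are Boolean operations. Hence $\Delta$ encodes $U$. ∎

### 3.3 Networks of All Sizes

Now let $\mathcal K$ be arbitrary. There need no longer be a finite model of types, so a different argument is required.

**Definition 6.** An update is **marked** if there are sentences $\mu_e$ such that $\langle f\rangle\mu_e$ is equivalent to $\langle f\rangle\top$ when $f=e$, and to $\bot$ otherwise.

The outcome then records which event occurred, though no agent need know the record. An update with one event is always marked. Any action model becomes marked if we add fresh predicates that its events set appropriately. If $U$ is marked, then every $Z\subseteq\widehat W$ has the form $\bigcup_e(\widehat{Y_e}\cap[\![\mu_e]\!])$. So $\mathfrak A(M)$ is the full power set, and blocks are singletons.

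Let $M^\circ$ have as worlds the pairs $(v,m)$, where $m$ is either $\emptyset$ or a block in the fiber of $v$. Its relations and interpretation are determined by the first coordinate. Label it by making $X_f$ true at $(v,m)$ iff $(v,f)\in m$. The key fact is that every piece is singled out by a subformula of the reduction axioms.

**Lemma 3.** *Suppose $M$ is finite or $U$ is marked. Let $C$ be an $a$-cell and $B\subseteq\widehat C$ an $a$-piece. Then there are an active subformula $\hat K_y\psi$ and a valuation $g$ with $g(y)=a$ such that*

$$\{(v,m):v\in C\text{ and }M^\circ,(v,m)\vDash_g\psi\}$$

*is non-empty and contains only worlds with $\emptyset\ne m\subseteq B$.*

*Proof.* Form $M'$ from two copies of $M^\circ$, with worlds $(v,m,i)$ for $i\in\{0,1\}$. Agent $a$ distinguishes the copies, and the relations of all other agents ignore $i$. Then delete every $(v,m,0)$ with $\emptyset\neq m\subseteq B$. Labels are inherited from $M^\circ$.

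Both $M^\circ$ and $M'$ cover $M$, since worlds with $m=\emptyset$ are never deleted. Both labelings belong to the respective algebras. This is trivial if $U$ is marked. If $M$ is finite, they are finite unions of pulled-back blocks intersected with fibers.

Pick $(w,e)\in B$. The labels on the $a$-cell of $(w,\emptyset)$ project onto $\widehat C$. Those on the $a$-cell of $(w,\emptyset,0)$ project onto $\widehat C\setminus B$, which is $a$-closed. By Lemma 1(4),

$$M^\circ,(w,\emptyset)\vDash\chi_e(a)\qquad\text{but}\qquad M',(w,\emptyset,0)\nvDash\chi_e(a).\tag{3}$$

Suppose the lemma fails. We show by induction that every world $(v,m,i)$ of $M'$ agrees with $(v,m)$ on all subformulas of $\chi_e$, under all valuations $g$. This contradicts (3).

The only non-trivial step is to carry a witness $(v',m')$ for $\hat K_y\psi$ from $M^\circ$ to $M'$. If $g(y)\ne a$, use $(v',m',1)$. If $g(y)=a$, use $(v',m',i)$, unless it was deleted. In that case $i=0$ and $v,v'\in C$. If $\psi$ has no placeholder, use $(v',\emptyset,0)$. Otherwise $\hat K_y\psi$ is active and its set of witnesses over $C$ is non-empty. By assumption, some witness $(v'',m'')$ over $C$ does not satisfy $\emptyset\ne m''\subseteq B$. Use $(v'',m'',0)$. ∎

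**Theorem 2.** *Let $U$ be regular, with a reduction system of rank $r$ that has $s$ active subformulas. Let $M\in\mathcal K$ have $n$ agents, and suppose $M$ is finite or $U$ is marked. Then at most $sn^r$ $a$-pieces lie over each $a$-cell. In particular, the outcomes over that cell leave $a$ in at most $sn^r$ states of knowledge.*

*Proof.* The set in Lemma 3 determines $B$. It is in turn determined by an active subformula and the values of at most $r$ variables. ∎

For marked updates, the pieces can also be defined uniformly.

**Theorem 3.** *On any class $\mathcal K$ as in Sec. 2.1, a marked update is regular of rank $r$ iff it is encoded by a signal model of rank $r$.*

*Proof.* One direction is Prop. 1. For the other, keep $E$, $\mathsf{pre}$ and $\mathsf{post}$. We construct signals whose links are the pieces.

As blocks are singletons, write the worlds of $M^\circ$ as $(v,m)$ with $m\in E\cup\{\emptyset\}$. For a context $\psi$, define a static formula $\psi^m$. Let $X_f^m$ be $\top$ if $m=f$ and $\bot$ otherwise. The translation fixes other atoms, commutes with $\neg,\wedge,\exists$, and has

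$$(\hat K_y\psi)^m=\hat K_y\Big(\psi^\emptyset\vee\bigvee_f(\mathsf{pre}_f\wedge\psi^f)\Big).$$

Then $M^\circ,(v,m)\vDash_g\psi$ iff $M,v\vDash_g\psi^m$.

List the active subformulas as $\hat K_x\psi_j(x,\bar z)$, renaming variables and padding $\bar z$ to length $r$. Put

$$G_{j,e}(x,\bar z)=\mathsf{pre}_e\wedge\chi_e(x)\big[X_f:=\mathsf{pre}_f\wedge\psi_j^f(x,\bar z)\big]_{f\in E}.$$

Fix $M$ and an $a$-cell $C$, and let $G_j(\bar b)=\{(w,e)\in\widehat C:w\vDash G_{j,e}(a,\bar b)\}$. By Lemma 1(2),

$$G_j(\bar b)=D_a\{(v,f)\in\widehat C:v\vDash\psi_j^f(a,\bar b)\}.$$

So each $G_j(\bar b)$ is a union of $a$-pieces. By Lemma 3, every $a$-piece in $\widehat C$ is itself some $G_j(\bar b)$. Therefore $G_j(\bar b)$ contains at most one piece iff no $G_i(\bar b')$ splits it. On $C$, this is expressed by

$$\mathsf{One}_j(x,\bar z)=\bigwedge_i\forall\bar u\,\neg\Big(\hat K_x\bigvee_f\big(G_{j,f}(x,\bar z)\wedge G_{i,f}(x,\bar u)\big)\wedge\hat K_x\bigvee_f\big(G_{j,f}(x,\bar z)\wedge\neg G_{i,f}(x,\bar u)\big)\Big).$$

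Let $S_{j,e}=G_{j,e}\wedge\mathsf{One}_j$. These formulas do not depend on $M$. The messages of $a$ at $(w,e)\in\widehat C$ are exactly the $(j,\bar b)$ for which $G_j(\bar b)$ is the $a$-piece of $(w,e)$. So we have a signal model, and it links two pairs for $a$ iff they lie in the same $a$-piece.

By Theorem 2 and (1), $D_a$ is the diamond of these links. By induction, $[\![\varphi]\!]_g$ is the extension of $\varphi$ in the product. ∎

*Remark 2.* Prop. 1, Remark 1 and Secs. 3.1 and 3.3 use only two properties of $\exists$: it acts world by world, and over a finite agent set it is a Boolean function of its instances. They therefore remain true when the language is extended by any generalized quantifiers over agents.

*Remark 3.* Suppose a construction places links on $\widehat W$ independently of spare symbols, and becomes regular of rank $r$ when marked by fresh predicates that its pre-conditions and contexts do not mention. Then its link classes are the pieces, and the signals above do not mention the markers. So the original construction is itself the product with a signal model of rank $r$. In particular, every DTML action model is a signal model of rank 0.

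### 3.4 Reduction Axioms without a Signal Model

Theorem 1 needed no markers, so one might expect Theorem 3 to hold without them. It does not. The following construction is patterned on Bell-type arguments, in which locally compatible outcomes fail to extend to a global assignment [1]. The compatibility will give reduction axioms, while a signal model would give the global assignment.

**Theorem 4.** *There is a regular update of rank 0 on $\mathsf{Net}$ which, on the models of each fixed size, is given by a DTML action model with 81 events, but one of whose operations is encoded by no signal model on $\mathsf{Net}$.*

*Proof.* For $i,j\in\{0,1\}$, take the following first-order sentences.

- $\alpha_i$: the network consists of one or more disjoint edges and exactly $4+i$ isolated agents.
- $\beta_j$: the network consists of one or more disjoint triangles and exactly $3+j$ isolated agents.

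A model with $n$ agents has *setting* $(i,j)$, where $i=n\bmod2$, and $j=1$ if $n\equiv1\pmod3$ and $j=0$ otherwise. Of the four sentences, only $\alpha_i$ and $\beta_j$ can hold anywhere in it.

*The update.* The events are the tuples $\lambda=(p_0,p_1,q_0,q_1)\in\mathbb Z_3^4$, all with precondition $\top$. They change only three predicates $P_k$, $k\in\mathbb Z_3$:

$$\mathsf{post}_\lambda(P_k(x))=\bigvee_{i:\,p_i=k}\alpha_i\ \vee\bigvee_{j:\,q_j=k}\beta_j.$$

Put $\sigma_{ij}(\lambda)=p_i+(-1)^{ij}q_j$, and let $R$ be a further predicate. In setting $(i,j)$, link $(w,\lambda)$ to $(v,\lambda')$ for $a$ iff $w\sim_av$ and

$$\lambda=\lambda',\qquad\text{or}\qquad w\vDash K_aR(a)\text{ and }\sigma_{ij}(\lambda)=\sigma_{ij}(\lambda').$$

For each size, this is a DTML action model. So (PR) and (NM) hold.

*The reduction system.* Call $S\subseteq E$ an *$(i,j)$-set* if membership in it depends only on $p_i$ and $q_j$. In setting $(i,j)$, induction on $\varphi$ shows that $\{\lambda:w\vDash_g\langle\lambda\rangle\varphi\}$ is always an $(i,j)$-set.

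For an $(i,j)$-set $S$, let $\theta_\lambda(S)$ be true iff $\sigma_{ij}(\lambda)\in\sigma_{ij}[S]$. This does not depend on the choice of $(i,j)$. Indeed, if $S$ is also an $(i',j')$-set for another setting, then membership is independent of $p_i$ or of $q_j$. So $\sigma_{ij}[S]=\mathbb Z_3$ whenever $S\ne\emptyset$, and likewise for $\sigma_{i'j'}$. Both definitions then say that $S\neq\emptyset$.

Let $\theta_\lambda$ be false on all remaining sets, and write it as a Boolean combination of placeholders. Then

$$\chi_\lambda(x)=\hat K_x\big(X_\lambda\vee(K_xR(x)\wedge\theta_\lambda)\big)$$

gives a reduction axiom of rank 0 that is valid in every setting.

*No encoding.* Suppose a signal model $\Sigma$ encodes $U_{(0,0,0,0)}$. Let $L$ exceed the depths of its formulas. For each $(i,j)$, choose a large $n$ with $n\equiv i\pmod2$ and $n\equiv j\pmod3$, and define $M_{ij}\in\mathsf{Net}$ as follows.

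- The agents are $1,\dots,n$ and the worlds are $-L,\dots,L$.
- Agent 1 confuses worlds $2t$ and $2t+1$. Agent 2 confuses $2t+1$ and $2t+2$. All other cells are singletons.
- The network satisfies $\alpha_i$ at $-L$ and $\beta_j$ at $L$, and is empty elsewhere. Agents 1, 2 and 3 are always isolated.
- $R$ always holds of agent 3 alone, and all constants denote agent 1.
- Each world $t$ has its own predicate $T_t$, mentioned by neither $U$ nor $\Sigma$. It holds of everybody at $t$ and of nobody elsewhere. All other predicates are empty.

Use free variables for agents 1, 2 and 3. Let $\mathsf{Left}_k$ say that one can walk along links of agents 1 and 2, through worlds where $T_{-1},\dots,T_{-L}$ are successively non-empty, and end where $P_k$ is non-empty. Define $\mathsf{Right}_k$ likewise with $T_1,\dots,T_L$.

Under $U$, the world $(0,\lambda)$ satisfies $\mathsf{Left}_k$ iff $p_i=k$, and $\mathsf{Right}_l$ iff $q_j=l$. So after $U_{(0,0,0,0)}$ is applied at world 0:

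(a) agent 3 knows that exactly one $\mathsf{Left}_k$ and exactly one $\mathsf{Right}_l$ hold, and that $k+(-1)^{ij}l=0$;

(b) agent 3 considers $\mathsf{Left}_1$ possible.

The same must hold in $M_{ij}\otimes\Sigma$ at the designated world over 0.

Whether a pair $(0,d)$ exists in this product and satisfies $\mathsf{Left}_k$ depends only on the formulas of $\Sigma$ at worlds $-L,\dots,0$. By the choice of $L$, these do not inspect world $L$. The set of worlds is fixed and finite, so the property is a first-order property of the graph at $-L$ with agents 1, 2 and 3 distinguished. Any two sufficiently large such graphs with the same $i$ agree on it, by the Ehrenfeucht–Fraïssé strategy of answering a new component with a new component. So for large sizes, the property depends only on $i$. Symmetrically, the corresponding property for $\mathsf{Right}_l$ depends only on $j$.

Both arguments also apply to which pairs $(0,d)$ exist and which of them are linked for agent 3. These facts therefore depend on neither $i$ nor $j$. So there is one set $H$ of events such that, in all four products, agent 3 considers exactly the worlds $(0,d)$ with $d\in H$ possible.

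By (a), each $d\in H$ has a left value $p_i(d)$ and a right value $q_j(d)$, and these satisfy

$$p_0+q_0=0,\qquad p_0+q_1=0,\qquad p_1+q_0=0,\qquad p_1-q_1=0.$$

The first and third equations give $p_1=p_0$. The second and fourth give $p_1=-p_0$. Hence $p_0(d)=0$ in $\mathbb Z_3$ for every $d\in H$. This contradicts (b) for $i=0$. ∎

## 4 Classifying Social Network Dynamics

### 4.1 Learning and Threshold Updates

In [17], the learning update $\ell$ of Example 1 is encoded with $2^n$ events for $n$ agents. The dependence on $n$ is unavoidable.

**Proposition 2.** *On $\mathsf{Net}$, $\ell$ belongs to no regular update and is encoded by no signal model, and some $\langle\ell\rangle\varphi$ has no static equivalent. This remains so if generalized quantifiers over agents are added. On the class of all $n$-named networks in $\mathsf{Net}$, a propositional reduction system for $\ell$ has at least $2^{n-1}$ distinct modal subformulas, and a DTML encoding has at least $2^{n-1}$ events.*

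*Proof.* Take a star with center $a$ and $n-1$ leaves. Use one world for each set of infected leaves, and make all relations total. The update leaves $a$ in $2^{n-1}$ states of knowledge. So Theorem 2 gives $sn^r\ge2^{n-1}$, which fails for large $n$ if $s$ and $r$ are fixed. The claims about $\mathsf{Net}$ now follow using Prop. 1 and Remarks 1 and 2.

Propositional systems have rank 0, so they need $s\geq 2^{n-1}$. The system given by Prop. 1 for a DTML action model has rank 0 and one active subformula per event. ∎

Threshold diffusion [2] meets a milder obstacle. For $R\subseteq\mathbb N^2$, let $u_R$ add to $P$ each agent who has $k$ neighbors in $P$ and $l$ neighbors outside it, for some $(k,l)\in R$. A routine argument confirms the suspicion voiced in [17].

**Proposition 3.** *On $\mathsf{Net}$, and without generalized quantifiers, the following are equivalent: (i) $u_R$ belongs to a regular update; (ii) a DTML action model encodes $u_R$; (iii) for some $t$, whether $(k,l)\in R$ depends only on $\min(k,t)$ and $\min(l,t)$.*

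*Proof.* Counting up to $t$ is first-order, so (iii) gives a postcondition and hence (ii). Prop. 1 gives (i) from (ii). Given (i), $\langle u_R\rangle P(x)$ is first-order on one-world models. Consider stars whose center lies outside $P$ and is named by all constants. A formula of quantifier rank $t$ cannot distinguish two such centers if their two leaf counts agree up to $t$. This gives (iii). ∎

Fractional thresholds strictly between 0 and 1 violate (iii). A suitable counting quantifier turns them into postconditions. By Prop. 2, no quantifier over agents does the same for learning.

### 4.2 DTML and GDDL

A GDDL operator [12, 18] acts on $W\times E$. Once its transformations are unfolded, it redefines predicates by formulas, and the epistemic relation by a program over triples of a world, an event and a current agent. The basic programs are tests, steps between events, a step $K$ along the current agent's relation, and steps to a neighbor or to an arbitrary agent. We allow tests for the current event and for any static formula about the current agent.

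Call an operator **plain** if it meets these conditions:

- its programs use composition and union but no star;
- it leaves $N$ and the names unchanged, and yields equivalence relations;
- its $a$-links lie over $\sim_a$, and join $(w,e)$ to $(v,e)$ whenever $w\sim_av$ are twins.

As in [18], an operator may be guarded by a precondition.

**Proposition 4.**

1. *Every plain GDDL operator is a signal model of rank 0. Conversely, every event of a signal model of rank 0 that leaves $N$ unchanged is equivalent to a guarded plain operator.*
2. *A marked regular update is encoded by a DTML action model iff, for some finite set $\Phi$ of sentences, (NM) holds with "are twins" replaced by "agree on $\Phi$".*
3. *On $\mathsf{Net}$, with infinitely many constants, the encodable operations form a strict hierarchy:*
$$\text{DTML}\subsetneq\text{rank }0\subsetneq\text{rank }1\subsetneq\text{rank }2\subsetneq\cdots.$$

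*Proof.* (1) Translate the diamond of the program into a context, starting from the placeholders. Tests become conjuncts, and unions and event steps become disjunctions. Agent steps become $\exists y'(N(y,y')\wedge\psi(y'))$ or $\exists y'\psi(y')$. A $K$-step becomes $\hat K_y\psi(y)$. The result has rank 0, so Remark 3 applies.

Conversely, keep the postconditions. Define the new relation as the union of the programs

$$(e\wedge\mathsf{pre}_e\wedge S_{j,e})?;\,K;\,(e\to f);\,(\mathsf{pre}_f\wedge S_{j,f})?\qquad\text{and}\qquad(e\wedge\neg\mathsf{pre}_e)?;\,K;\,(\neg\mathsf{pre}_e)?$$

over all $j,e,f$, where $e\to f$ is the event step. The executable pairs form the signal product and are disconnected from the rest. Guard the event $e$ by $\mathsf{pre}_e$.

(2) Given an encoding, let $\Phi$ consist of its preconditions, and use that each $Q(d,d)$ is valid.

Conversely, take events $(t,e)$, where $t$ is a conjunction deciding each member of $\Phi$. Give $(t,e)$ the precondition $t\wedge\mathsf{pre}_e$ and the postconditions of $e$. Since $U$ is marked, spare predicates outside $\Phi$ let us define any singleton $\{(v,f)\}$. The strengthened (NM) then shows that, over an $a$-cell, all pairs $(v,f)$ with the same $f$ and the same truth values on $\Phi$ lie in one $a$-piece.

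For distinct events, let $Q((t,e),(t',f))$ be $\chi_e(x)$ with $X_f$ replaced by $t'\wedge\mathsf{pre}_f$ and all other placeholders replaced by $\bot$. By (1) of Sec. 3.1, two pairs are then linked iff they lie in the same piece. The induction at the end of Theorem 3 shows that this encodes $U$.

(3) The inclusions follow from Remark 3 and from padding. To separate the first two levels, consider the test results of Example 1. Take agents $a,b,c$, with all constants naming $c$, an empty network and total relations. Use two worlds, with $P=\{a\}$ and $P=\{b\}$. By symmetry they satisfy the same sentences. A DTML encoding would execute the same event at both and keep them linked. So $a$ would not learn her result.

For the other levels, let everybody learn who $\underline c_1,\dots,\underline c_{r+1}$ are. This has rank $r+1$ and can produce $n^{r+1}$ states of knowledge over one cell. By Prop. 1 and Theorem 2, no signal model of rank $r$ encodes it. ∎

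On an $n$-named class, the hierarchy collapses to DTML by Prop. 1 and Theorem 1.

## 5 Final Remarks

Given perfect recall and weak no miracles, a finite reduction system forces an S5 update into a narrow form. With a fixed set of named agents, that form is an ordinary action model. This is the general result sought in [17]. Across all sizes, marked updates need one addition to DTML: agents may receive individual messages that say *who*. The number of names in a message matches the number of extra variables carried through the active modalities of the axioms.

Three questions remain. First, unmarked regular updates obey the bound of Theorem 2 on finite models, but Theorem 4 shows that signal models do not exhaust them, and we have no normal form for them. Second, our contexts contain no common knowledge or Kleene star, so the comparison with GDDL covers only its plain operators. Third, we have considered finitely many modalities without agent parameters. It would be useful to know whether Theorem 3 extends to the action schemas of [16].

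## References

1. S. Abramsky, A. Brandenburger. The sheaf-theoretic structure of non-locality and contextuality. *New Journal of Physics* 13, 2011.
2. A. Baltag, Z. Christoff, R. K. Rendsvig, S. Smets. Dynamic epistemic logics of diffusion and prediction in social networks. *Studia Logica* 107, 2019.
3. A. Baltag, L. S. Moss, S. Solecki. The logic of public announcements, common knowledge, and private suspicions. *TARK*, 1998.
4. A. Baltag, S. Smets. The logic of data access and data exchanges. arXiv:2606.31858, 2026.
5. J. van Benthem. Program constructions that are safe for bisimulation. *Studia Logica* 60, 1998.
6. J. van Benthem. Two logical faces of belief revision. In *Krister Segerberg on Logic of Actions*, Springer, 2014.
7. J. van Benthem, B. ten Cate, X. Yang. When do modal definability and preservation theorems transfer to the finite? arXiv:2603.12171, 2026.
8. J. van Benthem, J. Gerbrandy, T. Hoshi, E. Pacuit. Merging frameworks for interaction. *Journal of Philosophical Logic* 38, 2009.
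9. Z. Christoff, J. U. Hansen, C. Proietti. Reflecting on social influence in networks. *Journal of Logic, Language and Information* 25, 2016.
10. M. Cohen, W. Tang, Y. Wang. De re updates. *TARK*, 2021. arXiv:2106.11497.
11. J. van Eijck, M. Gattinger, Y. Wang. Knowing values and public inspection. *ICLA*, 2017.
12. P. Girard, J. Seligman, F. Liu. General dynamic dynamic logic. *Advances in Modal Logic* 9, 2012.
13. P. R. Halmos. *Algebraic Logic*. Chelsea, 1962.
14. B. Kooi. Dynamic term-modal logic. *LORI*, 2007.
15. B. Kooi, B. Renne. Generalized arrow update logic. *TARK*, 2011.
16. A. Occhipinti Liberman, A. Achen, R. K. Rendsvig. Dynamic term-modal logics for first-order epistemic planning. *Artificial Intelligence* 286, 2020.
17. A. Occhipinti Liberman, R. K. Rendsvig. Dynamic term-modal logic for epistemic social network dynamics (extended version). arXiv:1908.09658, 2019.
18. J. Seligman, F. Liu, P. Girard. Facebook and the epistemic logic of friendship. *TARK*, 2013. arXiv:1310.6440.
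19. Y. Wang, G. Aucher. An alternative axiomatization of DEL and its applications. *IJCAI*, 2013.
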